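\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
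\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}

\title{\bf The Distortion--Rate Function Governs\\ Concentration and Robustness for Log-Concave Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a log-concave random vector, and let an observation carry $q$ nats of
information about $X$. We show that, on average and up to a universal constant, it can
move the law of $X$ in Wasserstein distance only as far as some $q$-nat observation can
move the barycenter. The square of that distance is $\Var X-D(q)$, where $D$ is Shannon's
distortion--rate function. The same function determines the least Fisher information
needed to extract $q$ nats, and the best Gaussian-type bound for the maximum of many
Lipschitz functions. It also determines the law of robustness. Fitting $n$ samples $\eps$
below the noise level $\sigma^2$ with a class of complexity $Q\ge n$ forces a Lipschitz
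constant of order $(\eps/\sigma)(\Var X-D(Q/n))^{-1/2}$. For each log-concave law and a
wide range of $n$, this bound is attained at some noise level. The key observation is that
the posteriors of Shannon's optimal test channel are log-concave and exactly sub-Gaussian.
We combine it with the recently announced logarithmic Sobolev inequality for such measures
and, for two of the results, with the announced KLS theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model that memorizes noise smoothly has to be large. \citet{BS21} made this quantitative
for covariates in $\R^d$ that concentrate like $N(0,I_d/d)$. If a class has complexity $Q$,
roughly its number of parameters, then a member that fits $n$ samples $\eps$ below the
noise level $\sigma^2$ satisfies
\begin{equation}\label{eq:BS}
 \Lip(f)\;\gtrsim\;\frac{\eps}{\sigma}\sqrt{\frac{nd}{Q}}\,.
\end{equation}
\citet{Peter26} asked what survives for log-concave covariates, whose concentration may be
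only exponential. That paper recovers the rate $\eps\sqrt{nd/Q}$ for $Q\lesssim n$, proves
the weaker rate $\eps n\sqrt d/Q$ for larger $Q$, and shows by an example that the loss can
occur. Both laws describe the covariates by a single concentration constant. Neither
identifies the trade-off that holds for a given distribution.

The underlying question is geometric. A class of complexity $Q$ holds on average at most
$q=Q/n$ nats about each sample point, so one has to know how far $q$ nats can displace a
Lipschitz function. For \emph{linear} functions this is Shannon's problem of lossy
compression. We prove that, for every log-concave measure and every $q$, Lipschitz
functions can be displaced no further than linear ones, up to a universal factor. The
Kannan--Lov\'asz--Simonovits (KLS) conjecture makes the analogous assertion about the
variance of one function.

The proof rests on a decomposition. The optimality conditions of Shannon's problem say that
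every posterior of the optimal test channel is sub-Gaussian. The posteriors inherit
log-concavity, and the relative entropy between two of them is exactly that between two
Gaussians. A log-concave vector is therefore its compressed version plus a remainder that
is conditionally sub-Gaussian and log-concave. Functional inequalities for such remainders
then pass to all log-concave measures, with an error that turns out to be optimal.

\subsection{Main Results}

Let $X\sim\mu$ be centered, with covariance $\Sigma$, and write $\Var X=\E|X|^2$. The
\emph{variance explained by $q$ nats} is
\begin{equation}\label{eq:G}
 \cG(q)\;\coloneqq\;\sup\Big\{\E\,\big|\E[X\,|\,U]\big|^2:\ I(X;U)\le q\Big\}
 \;=\;\Var X-D(q),
\end{equation}
where $D(q)=\inf\{\E|X-\widehat X|^2:I(X;\widehat X)\le q\}$ is the distortion--rate
function. Let $\mu_U$ be the law of $X$ given $U$. Informally, the following hold for every
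log-concave $\mu$, with constants independent of $\mu$, $d$ and $q$.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=2.2em]
\item \textbf{Transport and Fisher information (Theorems~\ref{thm:transport}
and~\ref{thm:fisher}).}
The largest value of $\E W_2^2(\mu_U,\mu)$ subject to $I(X;U)\le q$ is of order $\cG(q)$.
The least average Fisher information of an observation with $I(X;U)\ge q$ lies between
constant multiples of $q/\cG'(q/2)$ and $q/\cG'(q)$.

\item \textbf{Maxima and tails (Theorems~\ref{thm:max} and~\ref{thm:tails}).}
Suppose that the expected maximum of any $N$ unit linear functionals is at most
$\sqrt{K\log N}$ for all $N\ge N_0\ge3$. Then the same holds for centered $1$-Lipschitz
functions, with $CK$ in place of $K$. Likewise, $\psi_\alpha$ tails pass from linear to
Lipschitz functions for every $\alpha\ge2$.

\item \textbf{The law of robustness (Theorem~\ref{thm:law},
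Proposition~\ref{prop:sharp}).}
For all $Q\ge n$, a below-noise fit satisfies
\begin{equation}\label{eq:law}
 \Lip(f)\;\gtrsim\;\frac{\eps}{\sigma\sqrt{\cG(Q/n)}}\,.
\end{equation}
For each $\mu$, this bound is attained at some noise level whenever
$n\gtrsim\Var X/\cG(Q/n)$ and $\op\Sigma\log^2(2n)\lesssim\cG(Q/n)$.
\end{enumerate}

\noindent
For $N(0,I_d/d)$ and $q\le d$ one has $\cG(q)\asymp q/d$, and \eqref{eq:law} becomes
\eqref{eq:BS}. Table~\ref{tab:results} lists the two-sided statements.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & quantity & order & matching example\\
\midrule
Thm.~\ref{thm:transport} & largest $\E W_2^2(\mu_U,\mu)$ & $\cG(q)$ & linear test functions\\
Thm.~\ref{thm:fisher} & least Fisher information & $q/\cG'(\Theta(q))$ & softmax of affine functions\\
Thm.~\ref{thm:max} & best $K$ for $N\ge e^q$ functions & $\cG(q)/q$ & linear functions\\
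Thm.~\ref{thm:law} & least $\sigma\Lip(f)/\eps$ & $\cG(q)^{-1/2}$ & maxima of ramps\\
\bottomrule
\end{tabular}
\caption{Four nonlinear extremal problems for a log-concave measure, at a budget of $q$
nats (per sample, in the last row).}
\label{tab:results}
\end{table}

\paragraph{Scope and external inputs.}
We use two theorems from 2026 that are still preprints. The logarithmic Sobolev inequality
of \citet{OpenAI26}, Fact~\ref{fact:lsi}, enters all of (A)--(C). It is itself a special
case of (A), so it cannot be avoided (Remark~\ref{rem:necessary}). The KLS theorem,
Fact~\ref{fact:kls}, enters only the last inequality of Theorem~\ref{thm:max},
Proposition~\ref{prop:sharp} and Remark~\ref{rem:compare}. The decomposition,
Theorem~\ref{thm:master}, uses neither. We do not obtain a comparison of Lipschitz and
linear moments at each order separately; see Section~\ref{sec:discussion}.

\subsection{Related Work}

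Proofs of the KLS conjecture were announced by \citet{BKL26} and \citet{SZ26}.
\citet{Bizeul23} asked whether sub-Gaussian log-concave measures satisfy a dimension-free
logarithmic Sobolev inequality, and \citet{OpenAI26} announced a positive answer. That
result is the closest to ours. It gives nothing if even one direction has exponential
tails, and for a sub-Gaussian measure it sees only the worst direction. The optimal
concentration conjecture of \citet{LW08} predicts a much broader comparison of nonlinear
with linear functions. For the Euclidean norm such a comparison is the theorem of
\citet{Paouris06}; for weak and strong moments, see \citet{Zhang26}, who also works with
information budgets. \citet{LZ26} express logarithmic Sobolev constants through the mutual
information of randomized labels.

The optimality conditions that we use are classical \citep{Berger71,Blahut72,Csiszar74}.
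They coincide with those of the nonparametric maximum likelihood estimator for Gaussian
mixtures \citep{Lindsay83}, and \citet{Rose94} drew from them conditions on the posterior
means and covariances. Decompositions of low information cost into pieces with small
covariance are due to \citet{Eldan20} and \citet{EM22}. Decompositions into concentrated
pieces, for the Hamming metric, are due to \citet{Austin18}.

Controlling a selected function by mutual information goes back to \citet{RZ16} and
\citet{XR17}; see \citet{RG21} for Wasserstein versions. \citet{KLS24} brought mutual
information into the law of robustness. Our reduction of that law to a correlation with the
noise, including the Cauchy--Schwarz step that gives the factor $\sigma$, follows
\citet{BS21} and \citet{Peter26}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

We write $|\cdot|$ for the Euclidean norm, $W_2$ for the quadratic Wasserstein distance and
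$\KL$ for relative entropy. Logarithms are natural, and $c,C>0$ denote universal constants.
Throughout, $\mu$ is a centered probability measure on $\R^d$ with a density and finite
second moment. A measure $\eta$ with barycenter $b$ is \emph{$t$-sub-Gaussian} if
\[
 \int e^{\inner\theta{x-b}}\,\eta(dx)\;\le\;e^{t|\theta|^2/2}\qquad\text{for all }\theta\in\R^d .
\]
An \emph{observation} is a random element $U$ of a standard Borel space, defined jointly
with $X$. Thus $I(X;U)=\E\KL(\mu_U\|\mu)$. We often use the Donsker--Varadhan inequality
\begin{equation}\label{eq:DV}
 \int h\,d\nu\;\le\;\KL(\nu\|\eta)+\log\int e^h\,d\eta .
\end{equation}

\subsection{Explained Variance}

The proofs of the lemmas in this section are given in Appendix~\ref{app:toolbox}.

\begin{lemma}[Basic properties]\label{lem:G}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\cG$ is nondecreasing and concave, with $\cG(0)=0$ and $\cG(q)>0$ for $q>0$. In
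particular $\cG(q)/q$ is nonincreasing.
\item If $X'$ is $s$-sub-Gaussian and defined jointly with $X$, then
\[
 \sqrt{\cG(q)}\;\le\;\sqrt{2sq}+\big(\E|X-X'|^2\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

We write $\cG'$ for the right derivative. The next lemma replaces a general observation by
a deterministic one.

\begin{lemma}[A good quantizer]\label{lem:quant}
For every $q\ge1$ there is a measurable map $u:\R^d\to\{1,2,\dots\}$ such that
$H\coloneqq\E\log u(X)$ is finite and
\[
 \E\,\big|\E[X\,|\,u(X)]\big|^2\;\ge\;\frac{\cG(q)}{20\,q}\,(q+H).
\]
\end{lemma}

\subsection{Probabilistic Toolbox}

\begin{fact}[Logarithmic Sobolev inequality; \citealp{OpenAI26}]\label{fact:lsi}
There is a universal constant $\rho\ge1$ such that every $t$-sub-Gaussian log-concave
probability measure $\eta$ with a density satisfies
\[
 \Ent_\eta(f^2)\;\le\;2\rho t\int|\nabla f|^2\,d\eta
\]
for smooth compactly supported $f$.
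\end{fact}

The letter $\rho$ is reserved for this constant. The inequality extends by approximation to
locally Lipschitz $f\in L^2(\eta)$. We use three standard consequences
\citep{OV00,BGL01}: for all probability measures $\nu$ and all $L$-Lipschitz $f$,
\begin{equation}\label{eq:conseq}
 W_2^2(\nu,\eta)\le2\rho t\,\KL(\nu\|\eta),\qquad
 \Var_\eta f\le\rho tL^2,\qquad
 \log\int e^{f-\int f\,d\eta}\,d\eta\le\tfrac12\rho tL^2 .
\end{equation}

\begin{fact}[KLS theorem; {\citealp[Theorem~1.1]{BKL26}}]\label{fact:kls}
If $\mu$ is log-concave, then the best constant $C_P$ in the Poincar\'e inequality
$\Var_\mu f\le C_P\int|\nabla f|^2d\mu$ satisfies $C_P\le C\op\Sigma$.
\end{fact}

The Poincar\'e inequality implies, for centered $1$-Lipschitz $f$,
\begin{equation}\label{eq:exp}
 \Prob\big[|f(X)|\ge s\big]\le2e^{-s/(3\sqrt{C_P})},\qquad \E f(X)^4\le C\,C_P^2;
\end{equation}
see \citet{GM83}, and \citet{Peter26} for the constant in the exponent.

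\begin{fact}[Strong functional representation; {\citealp[Theorem~1]{LEG18}}]\label{fact:sfrl}
If $I=I(X;U)<\infty$, then the pair $(X,U)$ can be realized as $U=F(X,\Xi)$ with $\Xi$
independent of $X$ and $H(U\,|\,\Xi)\le I+\log(1+I/\log2)+4\log2$.
\end{fact}

\section{The Shannon Decomposition}\label{sec:skeleton}

\subsection{A Master Theorem}

All later results are deduced from the following statement. It holds for every $\mu$, and
log-concavity appears only in (S1).

\begin{theorem}[Shannon decomposition]\label{thm:master}
For every $t>0$ there are a probability measure $\pi$ on $\R^d$, a set $\cS$ with
$\pi(\cS)=1$, and a smooth convex function $\Phi$ such that
\[
 \mu_a(dx)\coloneqq r_a(x)\,\mu(dx),\qquad
 r_a(x)\coloneqq\exp\Big(\frac{\inner ax-|a|^2/2}{t}-\Phi(x)\Big),
\]
is a probability measure for each $a\in\cS$, and $\int r_a(x)\,\pi(da)=1$ for each $x$. Let
$(X,A)$ have law $r_a(x)\,\mu(dx)\,\pi(da)$, and put $R_t\coloneqq I(X;A)$ and
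$V_t\coloneqq\E|A|^2$. Then, for all $a,a'\in\cS$:
\begin{enumerate}[label=(S\arabic*),leftmargin=3.2em]
\item $\mu_a$ has barycenter $a$ and is $t$-sub-Gaussian. It is log-concave if $\mu$ is.
\item $\KL(\mu_a\|\mu_{a'})=|a-a'|^2/(2t)$ and $\KL(\mu_a\|\mu)\le(|a|^2+V_t)/(2t)$.
\item $R_t$ maximizes $q\mapsto\cG(q)-2tq$ on $[0,\infty)$, and $V_t=\cG(R_t)\ge2tR_t$.
\item $\E\,|\nabla\log r_A(X)|^2\le4R_t/t$, where the gradient is taken in $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The variational problem.} For a measure $\pi$ of mass at most one, put
\[
 k_\pi(x)\coloneqq\int e^{-|x-a|^2/(2t)}\,\pi(da)\le1,\qquad
 \mathcal L(\pi)\coloneqq\int\log k_\pi\,d\mu\in[-\infty,0].
\]
These measures form a compact metrizable set in the vague topology, and
$\pi\mapsto k_\pi(x)$ is continuous for each $x$. By Fatou's lemma, $\mathcal L$ is upper
semicontinuous, so it has a maximizer $\pi$. Since $\mathcal L(\delta_0)$ is finite,
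$\pi\ne0$. Its mass is one, because otherwise normalizing would increase $\mathcal L$. Set
\[
 \Phi_\pi(x)\coloneqq\log k_\pi(x)+\frac{|x|^2}{2t}
 =\log\int\exp\Big(\frac{\inner ax-|a|^2/2}{t}\Big)\pi(da),
\]
and let $\Phi\coloneqq\Phi_\pi$. This is a finite log-Laplace transform, hence smooth and
convex. We have $r_a(x)=e^{-|x-a|^2/(2t)}/k_\pi(x)$ and $\int r_a(x)\,\pi(da)=1$.

\emph{The optimality condition.} Let $m(a)\coloneqq\int r_a\,d\mu$. For any $a\in\R^d$ and
$s\in(0,\frac12]$, comparing $\pi$ with $(1-s)\pi+s\delta_a$ gives
\[
 \int\frac1s\log\big(1+s(r_a-1)\big)\,d\mu\;\le\;0 .
\]
The integrand is at least $-2$ and tends to $r_a-1$ as $s\to0$. Fatou's lemma yields
\begin{equation}\label{eq:kkt}
 m(a)\le1\qquad\text{for every }a\in\R^d .
\end{equation}
On the other hand $\int m\,d\pi=1$. Hence $\cS\coloneqq\{m=1\}$ has full $\pi$-measure.

\emph{(S1).} For $h\in\R^d$,
\begin{equation}\label{eq:ratio}
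 \frac{r_{a+h}(x)}{r_a(x)}=\exp\Big(\frac{\inner h{x-a}}{t}-\frac{|h|^2}{2t}\Big).
\end{equation}
Integrating against $\mu_a$ and using \eqref{eq:kkt}, we get
\[
 \int e^{\inner h{x-a}/t}\,\mu_a(dx)=m(a+h)\,e^{|h|^2/(2t)}\le e^{|h|^2/(2t)} .
\]
Expansion at $h=0$ shows that the barycenter is $a$, and $h=t\theta$ gives the sub-Gaussian
bound. Since $\Phi$ is convex, $r_a$ is log-concave, which proves the last assertion. Note
that $A=\E[X\,|\,A]$, so $\E A=0$ and $V_t\le\Var X$.

\emph{(S2).} For the first claim, integrate the logarithm of \eqref{eq:ratio}, with
$h=a'-a$, against $\mu_a$. For the second,
\begin{equation}\label{eq:klmu}
 \KL(\mu_a\|\mu)=\int\log r_a\,d\mu_a=\frac{|a|^2}{2t}-\int\Phi\,d\mu_a ,
\end{equation}
and $\Phi\ge-V_t/(2t)$ by Jensen's inequality and $\E A=0$.

\emph{(S3).} Averaging \eqref{eq:klmu} gives $\E\Phi(X)=V_t/(2t)-R_t$. Let $U$ be any
observation with $I(X;U)\le q$, and let $\pi'$ be the law of $B\coloneqq\E[X\,|\,U]$. Apply
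\eqref{eq:DV} to the law of $B$ given $X=x$, with reference measure $\pi'$, and average
over $x$. Since $\E\inner BX=\E|B|^2$,
\[
 \frac{\E|B|^2}{2t}=\E\,\frac{\inner BX-|B|^2/2}{t}
 \;\le\;I(X;B)+\E\Phi_{\pi'}(X)\;\le\;q+\E\Phi(X),
\]
where the last step uses the maximality of $\pi$. Thus $\cG(q)-2tq\le V_t-2tR_t$ for all
$q\ge0$. Also $V_t\le\cG(R_t)$ by \eqref{eq:G}. These two inequalities show that
$V_t=\cG(R_t)$ and that $R_t$ is a maximizer. The case $q=0$ gives $V_t\ge2tR_t$.

\emph{(S4).} Let $A'$ be a copy of $A$ that is conditionally independent of it given $X$.
Since $\nabla\log r_a(x)=(a-\E[A\,|\,X=x])/t$, the quantity to be bounded equals
$\E|A-A'|^2/(2t^2)$. The parallelogram law gives
$\sqrt{r_ar_{a'}}\;e^{|a-a'|^2/(8t)}=r_{(a+a')/2}$. Hence, by \eqref{eq:kkt},
\[
 \E\,\frac{e^{|A-A'|^2/(8t)}}{\sqrt{r_A(X)\,r_{A'}(X)}}
 =\iint m\Big(\frac{a+a'}2\Big)\pi(da)\,\pi(da')\;\le\;1 .
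\]
Jensen's inequality now gives $\E|A-A'|^2/(8t)\le\E\log r_A(X)=R_t$.
\end{proof}

A budget $q$ corresponds to the following scale $t$.

\begin{lemma}[Choice of scale]\label{lem:scale}
If $q>0$ and $t=\cG(q)/q$, then $R_t\le q$ and $V_t\le\cG(q)$.
\end{lemma}
\begin{proof}
If $R_t>q$, then (S3) and Lemma~\ref{lem:G}(a) give $2tR_t\le\cG(R_t)\le tR_t$, which is
impossible. So $R_t\le q$ and $V_t=\cG(R_t)\le\cG(q)$.
\end{proof}

\subsection{The Log-Concave Case}

For log-concave $\mu$, the pieces are concentrated and depend on their barycenters in a
Lipschitz way.

\begin{corollary}\label{cor:pieces}
Let $\mu$ be log-concave and $t>0$. Each $\mu_a$, $a\in\cS$, satisfies the conclusions of
Fact~\ref{fact:lsi} and \eqref{eq:conseq}. Moreover, for $a,a'\in\cS$ and $L$-Lipschitz $f$,
\[
 W_2^2(\mu_a,\mu_{a'})\le\rho|a-a'|^2,\qquad
 W_2^2(\mu_a,\mu)\le\rho(|a|^2+V_t),\qquad
 \Var_\mu f\le\rho(t+V_t)L^2 .
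\]
\end{corollary}
\begin{proof}
Fact~\ref{fact:lsi} applies by (S1). The first bound is \eqref{eq:conseq} combined with
(S2). The second follows by averaging over $a'$, because $W_2^2$ is convex under mixing and
$\E A=0$. For the third, $\psi(a)\coloneqq\int f\,d\mu_a$ is $\sqrt\rho\,L$-Lipschitz on
$\cS$ by the first bound. So $\Var\psi(A)\le\rho L^2V_t$, while
$\Var_{\mu_a}f\le\rho tL^2$.
\end{proof}

One immediate consequence is that Fact~\ref{fact:lsi} is stable in the Wasserstein metric.

\begin{corollary}[Stability]\label{cor:stable}
Suppose that a log-concave $\mu$ is within $W_2$-distance $w$ of some $s$-sub-Gaussian
measure. Then $\mu$ is within distance $\sqrt{8\rho}\,w$ of a \emph{log-concave} measure
$\eta$ that satisfies $\Ent_\eta(f^2)\le8\rho s\int|\nabla f|^2d\eta$.
\end{corollary}
\begin{proof}
Take $t=4s$. Lemma~\ref{lem:G}(b) and (S3) give
$\sqrt{V_t}\le\sqrt{2sR_t}+w\le\frac12\sqrt{V_t}+w$. Therefore
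$\E W_2^2(\mu_A,\mu)\le2\rho V_t\le8\rho w^2$, and some piece $\mu_a$ is as required.
\end{proof}

\section{Lipschitz Functions versus Linear Functions}\label{sec:compare}

In this section $\mu$ is log-concave.

\subsection{Transport}

\begin{theorem}[Transport under an information constraint]\label{thm:transport}
For every $q>0$,
\[
 \cG(q)\;\le\;\sup_{U:\ I(X;U)\le q}\E\,W_2^2(\mu_U,\mu)\;\le\;8\rho\,\cG(q).
\]
\end{theorem}
\begin{proof}
The lower bound holds because $W_2$ dominates the distance between barycenters.

For the upper bound, let $I(X;U)\le q$ and $t=\cG(q)/q$. Generate $A$ from $X$ as in
Theorem~\ref{thm:master}, conditionally independently of $U$. Let $\mu_{U,A}$ be the law of
$X$ given $(U,A)$. The chain rule gives
\begin{equation}\label{eq:chain}
 I(X;U)=I(A;U)+I(X;U\,|\,A),\qquad I(X;U\,|\,A)=\E\KL(\mu_{U,A}\|\mu_A).
\end{equation}
By Corollary~\ref{cor:pieces} and Lemma~\ref{lem:scale},
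\[
 \E W_2^2(\mu_{U,A},\mu_A)\le2\rho tq=2\rho\,\cG(q),\qquad
 \E W_2^2(\mu_A,\mu)\le2\rho V_t\le2\rho\,\cG(q).
\]
The triangle inequality yields $\E W_2^2(\mu_{U,A},\mu)\le8\rho\,\cG(q)$. Finally, $\mu_U$
is the conditional mean of $\mu_{U,A}$ given $U$, and $W_2^2(\cdot,\mu)$ is convex.
\end{proof}

\subsection{Fisher Information}

Call $U$ \emph{regular} if its law given $X=x$ has a density $p_u(x)$ with respect to a
$\sigma$-finite measure $\lambda$, and each $\sqrt{p_u}$ is locally Lipschitz. Its
\emph{average Fisher information} is
\[
 J(U)\;\coloneqq\;4\iint|\nabla\sqrt{p_u}|^2\,d\mu\,\lambda(du).
\]
If $U$ is the output of a probabilistic classifier, then $J(U)$ measures the average
sensitivity of the predicted distribution to the input.

\begin{theorem}[Logarithmic Sobolev inequality with optimal defect]\label{thm:fisher}
For every $t>0$ and every regular $U$,
\begin{equation}\label{eq:dlsi}
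 I(X;U)\;\le\;\frac{\rho t}{2}\,J(U)+R_t .
\end{equation}
Moreover, for every $q>0$,
\[
 \frac{2q}{\rho\,\cG'(q/2)}\;\le\;\inf_{U:\ I(X;U)\ge q}J(U)\;\le\;\frac{8q}{\cG'(q)} .
\]
\end{theorem}
\begin{proof}
In \eqref{eq:chain}, which holds for any $t$, data processing gives $I(A;U)\le R_t$. By
Corollary~\ref{cor:pieces},
\[
 I(X;U\,|\,A)=\E\int\Ent_{\mu_A}(p_u)\,\lambda(du)
 \le2\rho t\iint|\nabla\sqrt{p_u}|^2\,d\mu\,\lambda(du).
\]
This proves \eqref{eq:dlsi}. If $2t>\cG'(q/2)$, then $R_t\le q/2$ by (S3) and concavity. So
$I(X;U)\ge q$ forces $J(U)\ge q/(\rho t)$, which gives the lower bound.

If $0<2t<\cG'(q)$, then $R_t\ge q$. Let $U$ equal $A$ with probability $q/R_t$,
independently of $(X,A)$, and a blank symbol otherwise. Then $I(X;U)=q$, and
$J(U)\le4q/t$ by (S4). This gives the upper bound.
\end{proof}

\begin{remark}[The hypotheses are needed]\label{rem:necessary}
If $\mu$ is $s$-sub-Gaussian, then $\cG(q)\le2sq$, so $R_t=0$ for $t>s$. Take a bounded
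$f$, let $U$ be binary with $p_1=\beta f^2$, and let $\beta\to0$. Then \eqref{eq:dlsi}
becomes Fact~\ref{fact:lsi}. Log-concavity cannot be dropped either. The equal mixture of
$N(0,I_d)$ and $N(0,4I_d)$ is $4$-sub-Gaussian, so $\cG(1)\le8$. Yet its component label
carries less than one nat and has $\E W_2^2(\mu_U,\mu)\ge cd$.
\end{remark}

\subsection{Maxima}

The next result compares two quantities whose definitions involve no information theory.
For $N\ge2$, let
\[
 m_N\coloneqq\sup_{|\theta_k|\le1}\E\max_{k\le N}\inner{\theta_k}X,\qquad
 M_N\coloneqq\sup_{\Lip(f_k)\le1}\E\max_{k\le N}\big(f_k(X)-\E f_k(X)\big).
\]

\begin{theorem}[Maxima of Lipschitz functions]\label{thm:max}
We have $M_N^2\le8\rho\,\cG(\log N)$. Moreover, for every $q\ge1$,
\[
 \sup_{N\ge e^q}\frac{m_N^2}{\log N}\;\le\;\sup_{N\ge e^q}\frac{M_N^2}{\log N}
 \;\le\;8\rho\,\frac{\cG(q)}{q}\;\le\;C\sup_{N\ge e^q}\frac{m_N^2}{\log N}.
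\]
\end{theorem}
\begin{proof}
Let $U$ be the first index attaining the maximum. Then $I(X;U)\le\log N$, and the expected
maximum is at most $\E W_2(\mu_U,\mu)$. So Theorem~\ref{thm:transport} gives the bound on
$M_N$, and Lemma~\ref{lem:G}(a) gives the middle inequality. The left inequality is trivial.

For the right one, let $K\coloneqq\sup_{N\ge e^q}m_N^2/\log N$. The first and second
absolute moments of a log-concave variable are comparable, so
$\op\Sigma\le Cm_2^2\le Cm_{\lceil e^q\rceil}^2$. With Fact~\ref{fact:kls} this gives
\begin{equation}\label{eq:CPK}
 C_P\le CKq .
\end{equation}
Take $u=u(X)$ and $H$ from Lemma~\ref{lem:quant}. Let $b_k=\E[X\,|\,u=k]$ and
$\theta_k=b_k/|b_k|$, with $\theta_k=0$ when this is undefined. By Cauchy--Schwarz,
$v\coloneqq\E|b_u|^2=\E\big[|b_u|\inner{\theta_u}X\big]$ satisfies
$v\le\E\inner{\theta_u}X_+^2$.

For $j\ge0$ put
\[
 N_j\coloneqq\lceil e^{2^jq}\rceil,\qquad
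 h_j\coloneqq\max_{k\le N_j}\inner{\theta_k}X,\qquad
 s_j^2\coloneqq2^{j+1}Kq .
\]
Then $h_j$ is a $1$-Lipschitz function of $X$ and $\E h_j\le s_j$. Hence
$(h_j-2s_j)_+\le(h_j-\E h_j)^2/s_j$. Let $j(u)$ be the least $j\ge0$ with $\log u\le2^jq$.
Then $\inner{\theta_u}X\le h_{j(u)}$ and $2^{j(u)}q\le q+2\log u$. By \eqref{eq:exp} and
\eqref{eq:CPK},
\[
 v\;\le\;8\,\E s_{j(u)}^2+2\sum_{j\ge0}\E(h_j-2s_j)_+^2
 \;\le\;16K(q+2H)+\frac{C\,C_P^2}{Kq}\;\le\;CK(q+H).
\]
Comparison with Lemma~\ref{lem:quant} gives $\cG(q)/q\le CK$.
\end{proof}

\subsection{Tails}

For a single function, every bound on the linear log-Laplace transform that is concave in
$|\theta|^2$ carries over to Lipschitz functions.

\begin{theorem}[Concave Laplace bounds]\label{thm:tails}
Let $\varphi:[0,\infty)\to[0,\infty)$ be concave, and suppose that
$\log\E e^{\inner\theta X}\le\varphi(|\theta|^2)$ for all $\theta\in\R^d$. Then every
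$L$-Lipschitz $f$ satisfies
\[
 \log\E e^{f(X)-\E f(X)}\;\le\;\varphi(9\rho L^2).
\]
\end{theorem}
\begin{proof}
Assume $L>0$. Take a supporting line $\varphi(s)\le B+\kappa s/2$ with equality at
$s=9\rho L^2$. Then $B\ge0$, and $\kappa>0$ because the Laplace transform of $\mu$ is
unbounded. Apply Theorem~\ref{thm:master} with $t=3\kappa$. For $a\in\cS$, inequality
\eqref{eq:DV} with $h=\inner a\cdot/\kappa$, together with (S2), gives
\[
 \frac{3|a|^2}{2t}-B\;\le\;\KL(\mu_a\|\mu)\;\le\;\frac{|a|^2+V_t}{2t}.
\]
Thus $2|a|^2\le2tB+V_t$. Averaging yields $V_t\le2tB$, and then $|a|^2\le2tB$ for
\emph{every} $a\in\cS$. By Corollary~\ref{cor:pieces},
$|\int f\,d\mu_a-\int f\,d\mu|\le2L\sqrt{\rho tB}$. The last bound of \eqref{eq:conseq},
applied on each piece, now gives
\[
 \log\E e^{f(X)-\E f(X)}\le2L\sqrt{\rho tB}+\tfrac12\rho tL^2
 \le B+\tfrac32\rho tL^2=\varphi(9\rho L^2).\qedhere
\]
\end{proof}

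The choice $\varphi(s)=(b^2s)^{\alpha/(2\alpha-2)}$, with $\alpha\ge2$, is the
$\psi_\alpha$ condition on linear functionals. The theorem then gives
$\Prob[|f(X)-\E f(X)|\ge s]\le2\exp(-(cs/b)^\alpha)$ for all $1$-Lipschitz $f$.

\section{The Law of Robustness for a Given Log-Concave Law}\label{sec:law}

\subsection{The Lower Bound}

\begin{assumption}[Regression model]\label{ass:model}
The pairs $(x_i,y_i)_{i\le n}$ are i.i.d.\ in $\R^d\times[-1,1]$, and the law $\mu$ of
$x_i$ is log-concave. Put $g(x)=\E[y_i\,|\,x_i=x]$, $z_i=y_i-g(x_i)$ and
$\sigma^2=\E z_i^2>0$. Fix $\eps\in(0,\sigma^2]$ and $\delta\in(0,1)$.
\end{assumption}

\begin{definition}[Complexity]\label{def:complexity}
A class $\cF$ of functions $\R^d\to\R$ has \emph{complexity at most $Q$} if every subset
whose members are pairwise more than $\eps/16$ apart in sup norm has at most $e^Q$
elements.
\end{definition}

For example, let $w\mapsto f_w$ be $J$-Lipschitz into the sup norm, on a subset of $\R^p$
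of diameter at most $W$, where $W,J\ge1$. A volume comparison shows that one may take
$Q=p\log(48WJ/\eps)$ \citep{Peter26}.

\begin{theorem}[Law of robustness]\label{thm:law}
Let Assumption~\ref{ass:model} hold, let $q\ge1$, and let $\cF$ have complexity at most
$nq$. If $n\eps^2\ge2^{12}\sigma^2\log(8/\delta)$, then there is an event of probability at
least $1-\delta$ on which every $f\in\cF$ satisfies
\[
 \frac1n\sum_{i=1}^n\big(f(x_i)-y_i\big)^2\le\sigma^2-\eps
 \qquad\Longrightarrow\qquad
 \Lip(f)\;>\;\frac{\eps}{2^8\,\sigma\sqrt{\rho\,\cG(q)}}\;\eqqcolon\;L^\star .
\]
\end{theorem}

\begin{proof}
\emph{Reduction to a net.} Choose a maximal $\eps/16$-separated family among the
$L^\star$-Lipschitz members of $\cF$, and clip its members to $[-1,1]$. This gives
$L^\star$-Lipschitz functions $f_1,\dots,f_N$ with $\log N\le nq$. Clipping does not
increase the loss, and changing a clipped function by $\eps/16$ changes the loss by at most
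$\eps/4$. It therefore suffices to show that no $f_k$ has loss at most $\sigma^2-\eps/2$.
Put $\bar f_k\coloneqq f_k-\int f_k\,d\mu$ and
\[
 Z\coloneqq\max_{k\le N}\sum_{i=1}^n\bar f_k(x_i)^2 .
\]

\emph{A fit forces $Z$ to be large.} By Bernstein's inequality, each of the events
\[
 \Big|\sum_i(z_i^2-\sigma^2)\Big|\le\frac{n\eps}8,\qquad
 \Big|\sum_iz_i\Big|\le\frac{n\eps}{16},\qquad
 \Big|\sum_iz_ig(x_i)\Big|\le\frac{n\eps}{16}
\]
fails with probability at most $2\exp(-n\eps^2/(600\sigma^2))$. Here we use $|z_i|\le2$,
$\E z_i^4\le4\sigma^2$ and $\eps\le\sigma^2$. So all three hold with probability at least
$1-\delta/2$. Suppose that they hold and that $f_k$ has loss at most $\sigma^2-\eps/2$.
Since $(f_k(x_i)-y_i)^2\ge z_i^2-2z_i(f_k-g)(x_i)$, we get
$\sum_iz_i(f_k-g)(x_i)\ge3n\eps/16$. Hence $\sum_iz_i\bar f_k(x_i)\ge n\eps/16$. By
Cauchy--Schwarz and $\sum_iz_i^2\le2n\sigma^2$,
\begin{equation}\label{eq:Zlarge}
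 Z\;\ge\;\frac{n\eps^2}{512\,\sigma^2}.
\end{equation}

\emph{The mean of $Z$.} Let $U$ be the first maximizing index, and let
$q_i\coloneqq I(x_i;U)$. Since the $x_i$ are independent, $\sum_iq_i\le\log N\le nq$. For
any probability measure $\nu$ with finite second moment, an optimal coupling gives
\[
 \int\bar f_k^2\,d\nu\le2\Var_\mu f_k+2(L^\star)^2\,W_2^2(\nu,\mu).
\]
Corollary~\ref{cor:pieces}, Lemma~\ref{lem:scale} and $q\ge1$ give
$\Var_\mu f_k\le2\rho(L^\star)^2\cG(q)$. Take for $\nu$ the law of $x_i$ given $U=k$, and
apply Theorem~\ref{thm:transport}. By concavity of $\cG$,
\[
 \E Z\;\le\;\rho(L^\star)^2\sum_{i=1}^n\big(4\cG(q)+16\cG(q_i)\big)
 \;\le\;20\rho\,n(L^\star)^2\cG(q)\;<\;\frac{n\eps^2}{2048\,\sigma^2}.
\]

\emph{Concentration of $Z$.} The variable $Z/4$ is a maximum of sums of independent terms
in $[0,1]$, so it is self-bounding. By \citet[Theorem~6.12]{BLM13},
$\E e^{Z/4}\le e^{(e-1)\E Z/4}$. Hence, with probability at least $1-\delta/2$,
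\[
 Z\;\le\;2\,\E Z+4\log\frac2\delta\;<\;\frac{n\eps^2}{512\,\sigma^2},
\]
which excludes \eqref{eq:Zlarge}.
\end{proof}

\subsection{Sharpness for Every Log-Concave Law}

\begin{proposition}[The law is attained]\label{prop:sharp}
Let $\mu$ be log-concave, let $q\ge1$, and suppose that
$\cG(q)\ge C\op\Sigma\log^2(2n)$. Then there are $\sigma^2\in[c\,\cG(q)/\Var X,\,1]$ and a
class $\cF$ of at most $e^{20nq}$ functions, all with
\[
 \Lip(f)\;\le\;\frac{C\sigma}{\sqrt{\cG(q)}},
\]
such that the following holds. Let the labels be independent of the covariates, equal to
$+1$ and to $-1$ with probability $\sigma^2/2$ each, and equal to $0$ otherwise. Then with
probability at least $0.8$, some $f\in\cF$ interpolates the sample.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:max} there are $N\ge e^q$ and $\theta_1,\dots,\theta_N$ in the unit
ball such that
\[
 m\coloneqq\E\max_{k\le N}\inner{\theta_k}X\;\ge\;c\sqrt{\cG(q)\log N/q}.
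\]
Set $\sigma^2\coloneqq q/\log N\le1$, so that $m\ge c\sqrt{\cG(q)}/\sigma$. The lower bound
on $\sigma^2$ follows from $m^2\le\Var X$. Define the ramps
\[
 \phi_k(x)\coloneqq\min\Big\{1,\ \big(4\inner{\theta_k}x/m-1\big)_+\Big\}.
\]
Let $\cF$ consist of the functions $\max_{k\in S_+}\phi_k-\max_{k\in S_-}\phi_k$ with
$|S_+|+|S_-|\le10\sigma^2n$, where an empty maximum is $0$. They are $8/m$-Lipschitz. Their
number is at most $(2N+1)^{10\sigma^2n}\le e^{20nq}$, since $N\ge3$.

Let $k_i$ be the first index maximizing $\inner{\theta_k}{x_i}$, and consider the event
\[
 \inner{\theta_{k_i}}{x_i}\ge m/2\quad\text{for all }i,\qquad
 \inner{\theta_{k_i}}{x_j}\le m/4\quad\text{for all }i\ne j .
\]
For $i\ne j$, the index $k_i$ is independent of $x_j$. So by \eqref{eq:exp} the event fails
with probability at most $2n^2\exp(-m/(12\sqrt{C_P}))$. By Fact~\ref{fact:kls} and the
hypothesis, this is at most $0.1$. On the event, $\phi_{k_i}(x_j)$ equals $1$ for $i=j$ and
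$0$ otherwise. Hence the choice $S_\pm=\{k_i:y_i=\pm1\}$ interpolates the sample. By
Markov's inequality, it defines a member of $\cF$ with probability at least $0.9$.
\end{proof}

An interpolant corresponds to $\eps=\sigma^2$, and $\cG(20q)\le20\,\cG(q)$. If
$n\ge C\Var X/\cG(q)$, then Theorem~\ref{thm:law} applies to this instance with
$\delta=0.1$, and gives $\Lip(f)\ge c\sigma/\sqrt{\cG(q)}$. So the two bounds agree up to a
universal factor. For isotropic $\mu$, the next proposition shows that both conditions on
$n$ hold when $C\log^2(2n)\le q\le d$ and $n\ge Cd/q$.

\subsection{Evaluating the Bound}

\begin{proposition}\label{prop:eval}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, and let
$q\in\{1,\dots,d\}$.
\begin{enumerate}[label=(\roman*)]
\item $\cG(q)\ge(1-e^{-2})(\lambda_1+\dots+\lambda_q)$.
\item If $\Sigma^{-1/2}X$ is $K$-sub-Gaussian, then
$\cG(q)\le(1+\sqrt{2K})^2(\lambda_1+\dots+\lambda_q)$.
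\item $\cG(q)\le12\sqrt{q\,C_P\Var X}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:eval}.
\end{proof}

\begin{remark}[Comparison with the earlier laws]\label{rem:compare}
Take $\eps$ and $\sigma$ of order one. For a Gaussian with $\lambda_i=1/i$, isoperimetry
gives $\Lip(f)\gtrsim q^{-1/2}$, whereas Theorem~\ref{thm:law} and (ii) give
$(\log 2q)^{-1/2}$. For log-concave $\mu$ with $\op\Sigma\le1/d$, part (iii) and
Fact~\ref{fact:kls} give $(d/q)^{1/4}$. This exceeds the bound $\sqrt d/q$ of
\citet{Peter26} once $q>d^{1/3}$.

The earlier bound can still be better for small $q$. For a normalized product of Laplace
laws and $q\le\log d$, reveal the index of the largest coordinate with probability
$q/\log d$. This shows that $\cG(q)\ge c\,q\log d/d$. So when $q\ll\log d$ and
$\sigma\asymp1$, the bound $\sqrt d/q$ is the stronger one. In this regime the extremal
labels of Proposition~\ref{prop:sharp} must have small $\sigma$.
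\end{remark}

\begin{remark}[Dependent samples]\label{rem:dependent}
Suppose only that $(x_1,\dots,x_n)$ is jointly log-concave in $\R^{nd}$, and let $\cG_n$ be
its explained variance. Take at most $e^Q$ functions that are $L$-Lipschitz, and random
signs $s_i$ independent of the sample. Theorem~\ref{thm:max}, applied in $\R^{nd}$ for
fixed signs, gives
\[
 \E\max_f\frac1n\sum_{i=1}^ns_i\big(f(x_i)-\E f(x_i)\big)\;\le\;L\sqrt{8\rho\,\cG_n(Q)/n}.
\]
No mixing condition is involved.
\end{remark}

\section{Discussion and Open Problems}\label{sec:discussion}

For a log-concave measure, one classical function determines the transport, Fisher,
maximal and robustness profiles of Table~\ref{tab:results}. In each case the extremal
behavior is realized by linear functionals. Two questions remain open.

\begin{enumerate}[leftmargin=1.8em]
\item \emph{Comparison at a single level.} Is
$\lVert f(X)-\E f(X)\rVert_p\le C\sup_{|\theta|\le1}\lVert\inner\theta X\rVert_p$ for all
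$1$-Lipschitz $f$ and all $p\ge2$? Is $M_N\le Cm_N$ for each $N$?
Theorems~\ref{thm:max} and~\ref{thm:tails} also require information about the higher
levels. In particular, they do not settle the $\psi_\alpha$ case for $1<\alpha<2$. A related
problem is to find the sharp law of robustness at each prescribed noise level.

\item \emph{Other norms.} By a linear change of variables, our results hold for every
Euclidean structure. Does Theorem~\ref{thm:transport} remain true, with a universal
constant, when both the transport cost and the displacement of the barycenter are measured
in an arbitrary norm?
\end{enumerate}

\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:toolbox}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
(a) Monotonicity and $\cG(0)=0$ are clear. Given two observations, toss an independent
biased coin, and reveal its outcome together with the corresponding observation. This
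averages both the information and the explained variance, so $\cG$ is concave. The sign of
the first coordinate shows that $\cG(\log2)>0$. Positivity for all $q>0$ follows from
concavity and monotonicity.

(b) Let $I(X;U)\le q$. We may take $U$ conditionally independent of $X'$ given $X$, so that
$I(X';U)\le q$. Let $\eta$ be the law of $X'$. Optimizing \eqref{eq:DV} over linear $h$
shows that the barycenters of $\nu$ and $\eta$ are at squared distance at most
$2s\KL(\nu\|\eta)$. Hence $\E[X'-\E X'\,|\,U]$ has $L^2$ norm at most $\sqrt{2sq}$. The
remainder $X-(X'-\E X')$ is the centered version of $X-X'$, so its conditional expectation
has $L^2$ norm at most $(\E|X-X'|^2)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
Choose $U$ with $I(X;U)\le q$ and $\E|\E[X\,|\,U]|^2\ge\cG(q)/2$, and write $U=F(X,\Xi)$ as
in Fact~\ref{fact:sfrl}. Let $H_\xi$ be the entropy of $F(X,\xi)$, and let
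$v_\xi\coloneqq\E|\E[X\,|\,F(X,\xi)]|^2$. Since $q\ge1$, we have $\E H_\Xi\le5q$. Also
$\E v_\Xi=\E|\E[X\,|\,U,\Xi]|^2\ge\cG(q)/2$. Hence there is $\xi$ with $H_\xi<\infty$ and
\[
 v_\xi-\frac{\cG(q)}{20q}H_\xi\;\ge\;\frac{\cG(q)}4 .
\]
Number the countably many values of $F(X,\xi)$ in order of decreasing probability, and let
$u(X)$ be the number of the value taken. Then $\Prob[u(X)=k]\le1/k$, so
$H=\E\log u(X)\le H_\xi$. The claim follows.
\end{proof}

\section{Estimates of the Explained Variance}\label{app:eval}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
Work in an eigenbasis of $\Sigma$.

(i) For $i\le q$, observe $X_i$ in independent Gaussian noise of variance
$\lambda_i/(e^2-1)$. Each of these channels has capacity one nat, so the total information
is at most $q$. The best linear estimate of $X_i$ from its own observation already explains
variance $(1-e^{-2})\lambda_i$.

(ii) Let $X'$ be $X$ with its first $q$ coordinates set to zero. It is
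$K\lambda_q$-sub-Gaussian. Apply Lemma~\ref{lem:G}(b) and use
$q\lambda_q\le\lambda_1+\dots+\lambda_q$.

(iii) We use two standard properties of the Gaussian channel. Let $Y=X+\sqrt s\,G$ with
$G$ an independent standard Gaussian vector, and let $\psi(Y)=\E[X\,|\,Y]$. First,
$X'\coloneqq X-\psi(Y)=\sqrt s\,(\E[G\,|\,Y]-G)$ is $4s$-sub-Gaussian, by the
Cauchy--Schwarz and Jensen inequalities. Second, put
$P\psi_j(x)\coloneqq\E\psi_j(x+\sqrt s\,G)$. Gaussian integration by parts gives
$|\nabla P\psi_j(x)|^2\le\E\psi_j(x+\sqrt s\,G)^2/s$. By the Poincar\'e inequality,
\[
 \E\psi_j(Y)^2=\E\big[X_j\,P\psi_j(X)\big]
 \le\Big(\lambda_j\,\frac{C_P}{s}\,\E\psi_j(Y)^2\Big)^{1/2}.
\]
Hence $\E|X-X'|^2=\E|\psi(Y)|^2\le C_P\Var X/s$. Lemma~\ref{lem:G}(b) gives
\[
 \sqrt{\cG(q)}\le\sqrt{8sq}+\sqrt{C_P\Var X/s},
\]
and optimizing over $s$ completes the proof.
\end{proof}

\end{document}
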